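# The stretching exponent of the flow and minimax inference for Darcy functionals with positive source

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear functional of a conductivity in a full $H^s$ ball is estimated from the Darcy potential observed in white noise. For a strictly positive source, the minimax exponent is known when the potential has a single nondegenerate critical point. We treat arbitrary critical sets in every dimension $d\ge2$. Let $T$ be the supremum of the $p$ for which the maximal stretching of the gradient flow lies in $L^p$. At every $C^\infty$ reference, the linearized exponent is at least $\min\{(2s+T)/(4s+8),1/2\}$ for all smooth compactly supported weights, with equality outside a meagre linear subspace of weights. One always has $1\le T\le\min_qT_q$, where $T_q$ is the sum of the positive Hessian eigenvalues at the critical point $q$ divided by the largest one. The conductivities with Morse–Smale flow are open and dense, and for them $T=\min_qT_q$. At such a reference, for $s\ge d+4$ and every nonzero weight, the local exponent of the nonlinear experiment is given by the same formula, with the minimum taken over the critical points upstream of the weight. A three-dimensional saddle connection shows that the Hessian formula for $T$ fails without transversality. We determine polynomial exponents and do not track logarithmic factors.

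**Keywords.** Darcy inverse problem, minimax rates, linear functionals, transport equation, Morse–Smale flow, volume growth.

**MSC 2020.** Primary 62G05, 62G20. Secondary 35R30, 37D15, 62C20.

## 1 Introduction

### 1.1 The question

Which property of a Darcy flow decides how well averages of the conductivity can be estimated? Throughout, $\Omega\subset\mathbb R^d$ is a smooth bounded connected domain, $d\ge2$, and the source $g$ and the reference $f_0$ are smooth and strictly positive on $\overline\Omega$. The potential of a conductivity $f$ is defined by
$$L_fu_f=g,\qquad L_f=\operatorname{div}(f\nabla),\qquad u_f|_{\partial\Omega}=0,$$
and $u_0=u_{f_0}$. We observe $Y=u_f+N^{-1/2}\mathbb W$, with $\mathbb W$ white noise on $L^2(\Omega)$. The target is $\int f\psi$ for a nonzero weight $\psi\in C_c^\infty(\Omega)$, and $f$ ranges over
$$\mathcal F_\eta=\{f>0:\ \|f-f_0\|_{H^s(\Omega)}\le\eta\}.$$
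In the linearized experiment the mean is $A_{f_0}h$, where $A_fh=-L_f^{-1}\operatorname{div}(h\nabla u_f)$, and the target is $\int h\psi$ for $\|h\|_{H^s}\le\eta$. If $\mathcal R_N$ is the minimax mean absolute error, its *exponent* is $\liminf_N\log(1/\mathcal R_N)/\log N$. We write $e(\mathcal F_\eta)$ and $e^{\rm lin}$ for the two exponents, and put
$$e_s(t)=\min\Big\{\frac{2s+t}{4s+8},\frac12\Big\}.$$

Nickl and Paternain [7] showed that root-$N$ estimation can fail for smooth weights. Liu, Chang and Hu [6], henceforth LCH, assumed that $u_0$ has exactly one critical point, a nondegenerate minimum with Hessian $H$. They proved that $e^{\rm lin}=e_s(\operatorname{tr}H/\lambda_{\max}(H))$ unless $\psi$ satisfies a compatibility condition. They conjectured the nonlinear counterpart, and asked in their Section 6 about several, degenerate or saddle-type critical points.

Schubr [12] proved the conjecture and solved two models of the second problem. One is a radial power-law minimum, at which the source vanishes. The other is an exactly linear two-block saddle, in the linearized experiment with perturbations confined to its neighborhood. Each geometry in [12] has its own effective dimension, computed from the time an orbit spends near one point. We look for a single invariant of the whole flow, which must also account for orbits that visit several critical points in turn.

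### 1.2 Main results

Let $\phi_t$ be the flow of $b=\nabla u_f$, and let $\tau(x)\in[0,\infty]$ be the time at which the orbit of $x$ reaches $\partial\Omega$. Define the maximal stretching and the *stretching exponent* by
$$\Lambda(x)=\sup_{0\le t\le\tau(x)}\|D\phi_t(x)\|,\qquad T(f)=\sup\{p>0:\Lambda\in L^p(\Omega)\}.\tag{1}$$
At a critical point $q$ the Hessian has trace $g(q)/f(q)>0$. Write $\lambda_q$ for its largest eigenvalue, $Q_q$ for the sum of its positive eigenvalues, and $T_q=Q_q/\lambda_q$.

**Arbitrary critical sets (Part I).** Theorem 1 shows that at every smooth reference
$$e^{\rm lin}\ge e_s(T(f_0)),$$
with equality for all weights outside a meagre linear subspace. The critical set may be degenerate or infinite. Theorem 2 gives
$$1\le T(f_0)\le\min_qT_q .$$
Thus the linearized exponent at a smooth reference is never below $(2s+1)/(4s+8)$. If $\partial\Omega$ is disconnected, this is the exponent of a generic weight for every smooth reference and positive source (Corollary 3).

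**Morse–Smale references (Part II).** For each fixed source, the conductivities whose flow is Morse–Smale are open and dense, and for them $T=\min_qT_q$ (Theorem 11). At such a reference, for $s\ge d+4$ and every nonzero weight, Theorem 12 gives
$$\lim_{\eta\downarrow0}e(\mathcal F_\eta)=e_s\big(\min\{T_q:\ q\text{ is upstream of }\operatorname{supp}\psi\}\big).$$
When $\psi$ vanishes at no critical point, it also gives the exponent on each small fixed ball. For a single minimum this recovers the conjecture proved in [12], now without a compatibility hypothesis. No linearization or nonresonance assumption is made. Proposition 18 exhibits a polynomial potential with nondegenerate critical points for which $T\le5/4$ while $\min_qT_q=3/2$.

We do not treat sources that vanish or change sign, or the interior-support classes of [12]. Our nonlinear upper bounds on fixed balls require a Morse–Smale reference.

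### 1.3 Mechanism and organization

As in [6, 7, 12], the central object is the solution $w$ of $b\cdot\nabla w=\psi$ that vanishes on $\partial\Omega$. A positive source makes the flow expand volume, so the transport equation can be inverted on $L^2$ whatever the critical set. Section 3 uses this to identify the exponent with the Sobolev regularity of $w$. It builds on the one-step estimator and the transported alternatives of LCH, and on the commutator splitting of [12, §3].

The main work is to compute that regularity. In one direction, the flow is smooth at the scale of a ball for as long as the ball stays small, an idea that goes back to Yomdin [15]. In the other, an orbit of a gradient flow can be recovered from the integrals of weights along it. Orbits that separate must therefore make some $w$ irregular.

| reference | stretching exponent | where |
|---|---|---|
| one nondegenerate minimum | $\operatorname{tr}H/\lambda_{\max}(H)$ | effective dimension of [6, 12] |
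| any smooth reference | between $1$ and $\min_qT_q$ | Part I |
| Morse–Smale | $\min_qT_q$ | Part II |
| non-transverse connection | can be below $\min_qT_q$ | Section 10 |

The number $T$ is a relative of the uncertainty exponent of Grebogi, McDonald, Ott and Yorke [4]. Sobolev thresholds for transport along Anosov flows are studied by Dyatlov [3]. Dang and Rivière [2] describe the correlations of smoothly linearizable Morse–Smale gradient flows in anisotropic spaces. Our problem needs a sharp threshold in the ordinary Sobolev scale and, in Part II, bounds that are uniform over flows of finite smoothness.

Part I consists of Sections 2–5 and Part II of Sections 6–10.

# Part I. Arbitrary critical sets

This part makes no assumption on the critical points. We first pass from risk to regularity, and then from regularity to stretching.

## 2 Setting and results

By the maximum principle and Hopf's lemma, $u=u_f$ is negative in $\Omega$ and $b$ points strictly outward on $\partial\Omega$. A *core* is a set $K=\{u\le-c\}$, $c>0$, whose interior contains all critical points. Cores exhaust $\Omega$ and are invariant under the backward flow, and $\tau$ is bounded outside each of them. Let $C_K^\infty$ be the Fréchet space of smooth functions supported in $K$. Put $\delta_N=N^{-(s+1)/(2s+d+2)}$ and
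$$\mathcal F_{\eta,N}=\{f\in\mathcal F_\eta:\ \|u_f-u_0\|_2\le\delta_N\}.$$

**Theorem 1.** *Let $f_0$ be smooth and positive, $T=T(f_0)$, $s\ge0$ and $\eta>0$.*

*(a) For every nonzero weight, $e_s(T)\le e^{\rm lin}\le1/2$. If $T>4$, the linearized risk is of order $N^{-1/2}$.*

*(b) For every core $K$ there is a meagre linear subspace of $C_K^\infty$ outside which $e^{\rm lin}=e_s(T)$.*

*(c) If $s\ge d+4$ and $\eta$ is small, the nonlinear risk over $\mathcal F_{\eta,N}$ has exponent $e^{\rm lin}$. In particular $e(\mathcal F_\eta)\le e^{\rm lin}$.*

Some exceptional weights must be allowed in (b), since $\psi=b\cdot\nabla\varphi$ with $\varphi\in C_c^\infty(\Omega)$ has the smooth solution $w=\varphi$.

**Theorem 2.** *For every smooth positive $f$, one has $1\le T(f)\le\min_qT_q$.*

**Corollary 3.** *If $H_k(\Omega;\mathbb Z)\ne0$, then $T(f)\le d-k$ for every smooth positive $f$. If $\partial\Omega$ is disconnected, then $T(f)=1$.*

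We collect the facts about the flow that are used throughout. By Liouville's formula, the logarithmic time derivative of $f(\phi_tx)\det D\phi_t(x)$ is $(g/f)(\phi_tx)\ge\kappa>0$. Since $\{\tau>t\}=\phi_{-t}\Omega$,
$$\det D\phi_{-t}\le Ce^{-\kappa t},\qquad|\{\tau>t\}|\le Ce^{-\kappa t}.\tag{2}$$
So $\{\tau<\infty\}$ is open and has full measure. The *characteristic solution*
$$w_{f,\psi}(x)=-\int_0^{\tau(x)}\psi(\phi_tx)\,dt$$
is extended by zero to $\mathbb R^d$, and its indices are dropped when they are clear. It satisfies $|w|\le\|\psi\|_\infty\tau$, so it lies in every $L^m$, $m<\infty$. It solves $b\cdot\nabla w=\psi$ in distributions and is supported in any core containing $\operatorname{supp}\psi$. For smooth $f$ it is smooth on $\{\tau<\infty\}$.

The dual solution operator is
$$\mathcal SF(x)=\int_0^\infty F(\phi_{-t}x)\det D\phi_{-t}(x)\,dt .$$
By (2) the integrand has $L^2(\Omega)$ norm at most $Ce^{-\kappa t/2}\|F\|_2$. Hence
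$$\|\mathcal SF\|_2\le C\|F\|_2,\qquad\langle\mathcal SF,\psi\rangle=-\langle F,w_\psi\rangle,\qquad\operatorname{div}(b\,\mathcal SF)=F.\tag{3}$$
The second formula is a change of variables, and the third follows on taking $\psi=b\cdot\nabla\varphi$. If $F$ is supported in a fixed compact subset of $\Omega\cap\{\tau<\infty\}$, only a bounded range of $t$ contributes. For smooth $f$, the operator $\mathcal S$ is then bounded in every $H^s$ and $C^k$ norm.

Finally let $s\ge d+4$ and let $\eta$ be small. A Neumann series around $L_{f_0}$ shows that $f\mapsto u_f$ is Lipschitz on $\mathcal F_\eta$ from $H^\sigma$ to $H^{\sigma+1}$, for $\sigma=s-1$ and $\sigma=s$. Thus $\|u_f-u_0\|_{C^3}\le C\eta$, and these potentials form a compact subset of $C^3(\overline\Omega)$. The bounds (2) are uniform on $\mathcal F_\eta$. For small $\eta$, a given core of $u_0$ is backward invariant for all these flows.

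## 3 From Sobolev regularity to risk

Fix a core $K\supset\operatorname{supp}\psi$ and $\chi,\chi_1\in C_c^\infty(\Omega)$, with $\chi=1$ near $K$ and $\chi_1=1$ near $\operatorname{supp}\chi$. Let $P_R$, $R\ge1$, have symbol $\mu(\xi/R)$, where $\mu$ is smooth, real and even, equals one for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. Between sets at a fixed positive distance, $P_R$ has $L^2$ norm $O(R^{-M})$ for every $M$.

**Lemma 4.** *Let $X\in H^\sigma(\mathbb R^d;\mathbb R^d)$ with $\sigma>d/2+1$. Then $[P_R,X\cdot\nabla]=C_R+C_R'$, where*
$$\|C_R\|_{L^2\to L^2}\le C\|X\|_{H^\sigma},\qquad\|C_R'\|_{L^2\to L^2}\le CR^{1+d/2-\sigma}\|X\|_{H^\sigma},$$
*and the input and output frequencies of $C_R$ lie in $\{R/2\le|\xi|\le3R\}$.*

*Proof.* Let $C_R$ be the commutator for $X_0=P_{R/16}X$. Up to a constant, its Fourier kernel is
$$\widehat X_0(\xi-\zeta)\cdot\zeta\,\big(\mu(\xi/R)-\mu(\zeta/R)\big).$$
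Since $|\xi-\zeta|\le R/8$ on its support, both frequencies lie in the annulus. The kernel is bounded by $C|\xi-\zeta||\widehat X(\xi-\zeta)|$, an integrable function of $\xi-\zeta$, so Young's inequality applies.

For $X_1=X-X_0$, Cauchy–Schwarz in frequency gives
$$R\|X_1\|_\infty+\|DX_1\|_\infty\le CR^{1+d/2-\sigma}\|X\|_{H^\sigma}.$$
This bounds each term of $P_R\operatorname{div}(X_1w)-P_R(w\operatorname{div}X_1)-X_1\cdot\nabla P_Rw$. □

**Proposition 5.** *Let $0\le\alpha\le2$. The risk is $O(N^{-e_s(2\alpha)})$ in each of the following cases.*

*(a) The linearized experiment, if $s\ge0$ and $w_{f_0,\psi}\in H^\alpha$.*

*(b) The class $\mathcal F_{\eta,N}$, if $s\ge d+4$, $\eta$ is small and $w_{f_0,\psi}\in H^\alpha$.*

*(c) The class $\mathcal F_\eta$, if $s\ge d+4$, $\eta$ is small and $\sup_{f\in\mathcal F_\eta}\|w_{f,\psi}\|_{H^\alpha}<\infty$.*

*Proof.* Let $\hat f=f_0$ in (a) and (b), and let $\hat f\in\mathcal F_\eta$ in (c). Put $b=\nabla u_{\hat f}$, $X=\chi_1b$, $w=w_{\hat f,\psi}$, $R=N^{1/(2s+4)}$ and $W=\chi P_Rw$. Then
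$$N^{-1/2}\|W\|_{H^2}\le CN^{-1/2}R^{2-\alpha}=CR^{-s-\alpha}=CN^{-e_s(2\alpha)}.\tag{4}$$
The defect of $W$ is
$$\psi-b\cdot\nabla W=\chi(\psi-P_R\psi)+\chi[P_R,X\cdot\nabla]w-(b\cdot\nabla\chi)P_Rw .$$
The first and last terms are $O(R^{-M})$ in $L^2$ for every $M$. Lemma 4 therefore gives
$$|\langle h,\psi-b\cdot\nabla W\rangle|\le CR^{-s-\alpha}\|h\|_{H^s}+CR^{1+d/2-\sigma}\|h\|_2 .\tag{5}$$
Here $\sigma$ can be arbitrarily large if $\hat f=f_0$, and $\sigma=s$ in (c). In the linearized experiment, $\langle Y,L_{f_0}W\rangle$ has mean $\langle h,b\cdot\nabla W\rangle$. So (4) and (5) prove (a).

For (c), split $Y$ into independent observations $Y_1,Y_2$ with twice the noise variance. By [6, Lemma S4.2], there is a pilot $\hat f=\hat f(Y_1)$ with countably many values in $\mathcal F_\eta$ such that $v=u_f-u_{\hat f}$ satisfies $\mathbb E_f\|v\|_2^2\le C\delta_N^2$ uniformly. One obtains it by moving a rate-optimal estimator of $u_f\in H^{s+1}$ to a nearly closest member of a countable dense set of potentials. In (b) the constant pilot has the same property. Use
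$$\widehat\Phi=\langle\hat f,\psi\rangle+\langle Y_2-u_{\hat f},L_{\hat f}W\rangle .$$
With $h=f-\hat f$ we have $L_{\hat f}v=-\operatorname{div}(h\nabla u_f)$. The conditional bias is thus
$$-\langle h,\psi-b\cdot\nabla W\rangle+\int h\,\nabla v\cdot\nabla W .\tag{6}$$

To bound $h$ we use the standard energy identity for a positive source (compare [11, 8]). With $k=h/\hat f$,
$$\int k\operatorname{div}(hb)=\frac12\int gk^2+\frac12\int_{\partial\Omega}k^2\hat f\,\partial_nu_{\hat f}\ \ge\ c\|h\|_2^2 .$$
Since $\operatorname{div}(hb)=-L_fv$, we get $\|h\|_2\le C\|v\|_{H^2}$. Also $\|\nabla v\|_\infty\le C\|v\|_{H^{2+d/2}}$. Interpolation with $\|v\|_{H^{s+1}}\le C$ and Jensen's inequality give, for $s\ge d+4$,
$$\mathbb E\|h\|_2\le CN^{-\frac{s-1}{2s+d+2}}\le CN^{-1/4}\le CR^{-3-d/2},$$
$$\mathbb E\big[\|h\|_2\|\nabla v\|_\infty\big]\le CN^{-\frac{2s-2-d/2}{2s+d+2}}\le CN^{-1/2}.$$
By (4) and (5), both terms of (6) and the conditional noise have expected size $O(R^{-s-\alpha})$. Conditioning on $Y$ removes the auxiliary randomization. □

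**Proposition 6.** *Let $f$ be smooth and positive, $0<\alpha<2$, and $w_{f,\psi}\notin H^\alpha$. Then the linearized exponent at $f$ is at most $e_s(2\alpha)$. For $s\ge d+4$ and small $\eta$, the same bound holds for $\mathcal F_\eta$ if $\|f-f_0\|_{H^s}<\eta$, and for $\mathcal F_{\eta,N}$ if $f=f_0$. For any nonzero weight, all these risks are at least $cN^{-1/2}$.*

*Proof.* Take $K,\chi,\chi_1$ for the flow of $f$, and let $X=\chi_1b$. Let $w_R$ be the part of $w$ with frequencies $R/2\le|\xi|<R$. When $w_R\ne0$, put $F=w_R/\|w_R\|_2$ and
$$h_0=1_\Omega\,\mathcal SF,\qquad h_1=P_Rh_0,\qquad h_2=\chi h_1-\mathcal S(h_1\,b\cdot\nabla\chi).$$
By (3), $\|h_0\|_2\le C$. Since $\tau$ is bounded on $\operatorname{supp}\nabla\chi$, we have $\|h_2\|_{H^s}\le CR^s$. Backward invariance gives $h_2=h_1$ on $K$, so
$$\langle h_2,\psi\rangle=\langle h_0,P_R\psi\rangle=-\|w_R\|_2+O(R^{-2}).$$

Next, $\operatorname{div}(h_2b)=\chi\operatorname{div}(h_1X)$, and
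$$\operatorname{div}(h_1X)=P_R\operatorname{div}(h_0X)-[P_R,X\cdot\nabla]^*h_0 .$$
The function $\operatorname{div}(h_0X)-F$ is bounded in $L^2(\mathbb R^d)$ and vanishes near $\operatorname{supp}\chi$. Also $P_RF=F$. Hence
$$\operatorname{div}(h_2b)=\chi\,(F-C_R^*h_0)+O_{L^2}(R^{-2}).$$
The bracket is bounded in $L^2$ and has frequencies at least $R/2$. Therefore
$$\Big|\int h_2\,b\cdot\nabla\varphi\Big|\le CR^{-2}\|\varphi\|_{H^2},\qquad\varphi\in H^2\cap H_0^1(\Omega).\tag{7}$$

Let $h=c_0R^{-s}h_2$ with $c_0$ small, and $N=\lceil R^{2s+4}\rceil$. Both $L_fA_fh$ and $L_{f+h}(u_{f+h}-u_f)$ equal $-\operatorname{div}(hb)$. By (7), duality and the Dirichlet $H^2$ estimate, the two means to be tested differ by at most $N^{-1/2}$ in $L^2$, in either experiment. The alternative belongs to the class in question. Le Cam's two-point inequality [14, Chapter 2] gives
$$\mathcal R_N\ge cR^{-s}\big(\|w_R\|_2-CR^{-2}\big).$$
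An exponent above $e_s(2\alpha)$ would force $\|w_R\|_2\le CR^{-\alpha'}$ for some $\alpha'>\alpha$ and all large $R$. Then $w\in H^\alpha$, a contradiction. For the last assertion use $h=c_0N^{-1/2}\psi$. □

## 4 Stretching and the regularity of characteristic solutions

In this section $f$ is smooth, and $b$ is extended to a field in $C_c^\infty(\mathbb R^d)$. Write $\Delta_yw(x)=w(x+y)-w(x)$ and $\Delta_y^2w(x)=w(x+y)-2w(x)+w(x-y)$.

**Lemma 7.** *Let $\epsilon>0$, and let $\delta>0$ be sufficiently small. Suppose that $|\phi_\sigma x'-\phi_\sigma x|\le\delta$ whenever $|x'-x|\le r$ and $0\le\sigma\le t$. Then on the same ball and time interval,*
$$\|D^j\phi_\sigma\|\le r^{-j}e^{\epsilon t},\qquad j=1,2.$$

*Proof.* Let $L=\|Db\|_\infty$, and fix $k\ge3$ with $2(L+1)/k\le\epsilon$. On the unit ball put $G_\sigma(y)=\phi_\sigma(x+ry)-\phi_\sigma x$, and let $n(\sigma)=\delta+\|D^kG_\sigma\|_\infty$. Then $n(0)=\delta$, and interpolation gives
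$$\|D^jG_\sigma\|_\infty\le C_k\delta^{1-j/k}n(\sigma)^{j/k}.\tag{8}$$
Differentiate the flow equation $k$ times. Apart from $Db\,D^kG_\sigma$, each term has the form $D^lb[D^{j_1}G_\sigma,\dots,D^{j_l}G_\sigma]$ with $l\ge2$ and $\sum j_i=k$. By (8), such a term is at most $C\delta^{l-1}n(\sigma)$. For small $\delta$ these terms sum to at most $n(\sigma)$, and Gronwall's inequality gives $n(\sigma)\le\delta e^{(L+1)\sigma}$. Insert this in (8) and take $C_k\delta\le1$. □

**Lemma 8.** *Let $0<p<2\alpha\le4$. There is $m<\infty$ such that*
$$\|\Delta_yw\|_4\le C|y|^{p/4}\big(\|w\|_{H^\alpha}+\|w\|_m\big).$$

*Proof.* Put $\theta=p/(4\alpha)<1/2$ and define $m$ by $1/4=\theta/2+(1-\theta)/m$. By Hölder's inequality, the smooth Littlewood–Paley pieces satisfy $\|w_j\|_4\le C2^{-jp/4}(\|w\|_{H^\alpha}+\|w\|_m)$. Now sum the bounds $\|\Delta_yw_j\|_4\le C\min(1,2^j|y|)\|w_j\|_4$. □

**Proposition 9.** *Let $0<\alpha\le2$.*

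*(a) If $2\alpha<T(f)$, then $w_\psi\in H^\alpha$ for every $\psi\in C_c^\infty(\Omega)$.*

*(b) If, for some core $K$, the set of $\psi\in C_K^\infty$ with $w_\psi\in H^\alpha$ is nonmeagre, then $2\alpha\le T(f)$.*

*Proof.* In (a), choose a core $K$ with $\operatorname{supp}\psi$ in its interior. In both parts $\epsilon>0$ will be fixed in terms of the Lebesgue exponents involved. Take $\delta<\operatorname{dist}(K,\partial\Omega)$ small enough for Lemma 7. Constants may depend on $\epsilon$ and $\delta$.

For $x\in K$ with $\tau(x)<\infty$, let $r=r(x)\in(0,\delta]$ be the largest radius for which the hypothesis of Lemma 7 holds with $t=\tau(x)$. By maximality there are $x_*\in\overline B(x,r)$ and $\sigma_*\le\tau(x)$ with
$$|\phi_{\sigma_*}x_*-\phi_{\sigma_*}x|=\delta.\tag{9}$$
Put $\varrho=\frac12\delta re^{-\epsilon\tau(x)}$. A ball of radius $\varrho$ centered in $\overline B(x,r)$ meets $B(x,r)$ in a set of measure at least $cr^de^{-d\epsilon\tau(x)}$.

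*Proof of (a).* Fix $p$ with $2\alpha<p<T(f)$. Near the boundary, $\tau\le C\operatorname{dist}(\cdot,\partial\Omega)$. So every $x'\in\overline B(x,r)$ has $|\tau(x')-\tau(x)|\le C\delta$, with $C$ independent of $\delta$. For small $\delta$ it follows that
$$w(x')=-\int_0^{\tau(x)}\psi(\phi_\sigma x')\,d\sigma,\qquad\|D\phi_\sigma(x')\|\le2\Lambda(x')\quad(\sigma\le\tau(x)).\tag{10}$$
By (9), $\|D\phi_{\sigma_*}\|\ge\delta/r$ at some point of $\overline B(x,r)$. By the second derivative bound of Lemma 7, $\|D\phi_{\sigma_*}\|\ge\delta/(2r)$ at all points of the ball within distance $\varrho$ of that point. Hence
$$r(x)^{-p}\le Ce^{d\epsilon\tau(x)}M(x),$$
where $M$ is the Hardy–Littlewood maximal function of $1_\Omega\Lambda^p\in L^1$.

For $|y|\le r(x)$ apply Lemma 7 to (10), and for $|y|>r(x)$ use $|w|\le C\tau$. In both cases
$$|\Delta_y^2w(x)|\le C\Big(\frac{|y|}{r(x)}\Big)^\alpha e^{2\epsilon\tau(x)}\big(\tau(x)+\tau(x+y)+\tau(x-y)\big).$$
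For small $y$ the left side vanishes off $K$. Since $M$ is in weak $L^1$ and $2\alpha<p$, we have $M^{2\alpha/p}\in L^m(K)$ for some $m>1$ independent of $\epsilon$. For $\epsilon$ small, Hölder's inequality and (2) give $\|\Delta_y^2w\|_2\le C|y|^\alpha$. If $\alpha=2$, this means $w\in H^2$. If $\alpha<2$, apply the estimate with a slightly larger $\alpha$.

*Proof of (b).* Fix $0<p_2<p_1<p<2\alpha$. The map $\psi\mapsto w_\psi$ is continuous into $L^2$, so the convex symmetric sets $\{\psi:\|w_\psi\|_{H^\alpha}\le n\}$ are closed. One of them has an interior point. Thus $\|w_\psi\|_{H^\alpha}\le C\|\psi\|_{C^k}$ for some $k$, and Lemma 8 gives
$$\|\Delta_yw_\psi\|_4\le C|y|^{p/4}\|\psi\|_{C^k},\qquad\psi\in C_K^\infty.\tag{11}$$

*Recovering an orbit.* Write $K=\{u\le-c\}$, and take a smaller core $\{u\le-c'\}$. Let $\vartheta$ be smooth and nonincreasing, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $0<\ell<\min(1,c'-c)$ and $a\in I=[\min u-1,-c']$, put
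$$\chi_a=\vartheta\big((u-a)/\ell\big),\qquad\Psi_a=(\chi_a,\ \chi_ab),\qquad(t_a,v_a)=-w_{\Psi_a}.$$
All components of $\Psi_a$ lie in $C_K^\infty$. If $\tau(x)\le t$, then
$$x+v_a(x)-\phi_{t_a(x)}x=\int_0^{\tau(x)}\big(\chi_a(\phi_\sigma x)-1_{\{\sigma\le t_a(x)\}}\big)\,b(\phi_\sigma x)\,d\sigma .$$
Because $u$ increases along the orbit, the integrand vanishes except during the time interval on which $a\le u\le a+\ell$. On that interval $\int|b|^2d\sigma\le\ell$. By Cauchy–Schwarz,
$$|x+v_a(x)-\phi_{t_a(x)}x|\le\sqrt{t\ell}.\tag{12}$$

As $a$ runs through $I$, the number $t_a(x)$ takes every value between zero and the time that the orbit spends in the smaller core. The remaining time to exit is bounded. Apply (12) at $x$ and $x+y$, use the boundedness of $b$ to pass from time $t_a(x+y)$ to time $t_a(x)$, and use Gronwall's inequality for the remaining time. If $\tau(x),\tau(x+y)\le t$, we obtain
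$$\sup_{\sigma\le\tau(x)}|\phi_\sigma(x+y)-\phi_\sigma x|\le C\big(|y|+\sqrt{t\ell}+J_y(x)\big),\qquad J_y=\sup_{a\in I}|\Delta_yw_{\Psi_a}|.$$
Since $\Psi_a=0$ at the left end of $I$, we have $J_y\le\int_I|\Delta_yw_{\partial_a\Psi_a}|\,da$. By (11), $\|J_y\|_4\le C\ell^{-k-1}|y|^{p/4}$.

*Counting separated pairs.* Let $Z_y$ be the set of $x\in K$ for which the supremum over $\sigma$ above is at least $\delta/2$. Take $t=4\kappa^{-1}\log(1/|y|)$ and $\ell=c_1/t$ with $c_1$ small. For small $y$, (2) and Markov's inequality give
$$|Z_y|\le C|y|^p\big(\log(1/|y|)\big)^{4k+4}.$$
Hence $\Gamma(x)=\int_{|y|\le\delta}1_{Z_y}(x)|y|^{-d-p_1}dy$ is integrable on $K$.

By (9) and Lemma 7, $x\in Z_y$ whenever $x+y\in B(x,r)\cap B(x_*,\varrho)$. So $\Gamma(x)\ge ce^{-d\epsilon\tau(x)}r(x)^{-p_1}$. Lemma 7 also gives $\Lambda\le e^{\epsilon\tau}/r$, and therefore
$$\Lambda^{p_1}\le Ce^{(d+4)\epsilon\tau}\,\Gamma\quad\text{a.e. on }K.$$
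For $\epsilon$ small, Hölder's inequality and (2) give $\Lambda\in L^{p_2}(K)$. Outside $K$ the function $\Lambda$ is bounded. Let $p_2\uparrow2\alpha$. □

*Proof of Theorem 1.* Part (a) follows from Propositions 5, 6 and 9(a). For (b), there is nothing more to prove if $T\ge4$. If $T<4$, consider the weights with $w_\psi\in H^\alpha$ for some $\alpha>T/2$. They form a countable increasing union of linear subspaces, each meagre by Proposition 9(b). For any other weight, Proposition 6 gives $e^{\rm lin}\le e_s(T)$. For (c), Propositions 5 and 6 show that both exponents equal $e_s(2\alpha_*)$, where $\alpha_*=\sup\{\alpha\le2:w_\psi\in H^\alpha\}$. □

## 5 Orbits that linger at a critical point

For a subspace $E$ with orthogonal projection $\pi_E$, call a set $D$ *$(E,\theta)$-flat* if
$$|(1-\pi_E)(x-x')|\le\theta|\pi_E(x-x')|\qquad(x,x'\in D).$$
Let $q$ be a critical point, possibly degenerate, and write $H=D^2u(q)$, $\lambda=\lambda_q$ and $Q=Q_q$. Let $E^+$ be the sum of the eigenspaces with positive eigenvalues, and $E^{\rm top}$ the eigenspace of $\lambda$.

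Let $E$ be one of these two spaces and fix $\theta\in(0,1]$. Suppose that $G$ is a $C^1$ map on a convex set with $\|DG-e^H\|\le\epsilon$. Then $Gx-Gx'$ differs from $e^H(x-x')$ by at most $\epsilon|x-x'|$. There is a spectral gap between $E$ and $E^\perp$. So for small $\epsilon$, the map $G$ sends $(E,\theta)$-flat sets to $(E,\theta)$-flat sets, and on such a set
$$|e^{-H}\pi_E(Gx-Gx')-\pi_E(x-x')|\le2\epsilon|\pi_E(x-x')|.\tag{13}$$
Thus the induced map on projections expands distances and multiplies Lebesgue measure by $\exp(\operatorname{tr}H|_E+O(\epsilon))$. If $G$ is defined on $\mathbb R^d$ and $D$ projects onto all of $E$, then so does $GD$, by the contraction principle.

For a given small $\epsilon$, cutting off the nonlinear part of $\phi_1$ produces such a map $G$ on $\mathbb R^d$ that equals $\phi_1$ on a small ball $U$ about $q$. In exponents, constants multiplying $\epsilon$ depend only on $d$ and $H$. The next lemma is a local form of the volume lemma of Bowen and Ruelle [1], with zero eigenvalues allowed.

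**Lemma 10.** *Suppose the backward orbit of $z$ stays in the ball concentric with $U$ of half its radius; $z=q$ is allowed. For large $n$ there are closed sets $X_n$ with*
$$|X_n|\ge e^{-(Q+C\epsilon)n},\qquad\sup_{x\in X_n}\max_{0\le k\le n}|G^kx-\phi_{k-n}z|\longrightarrow0 .$$

*Proof.* With $\pi=\pi_{E^+}$, put
$$X_n=\{x:\ |(1-\pi)(x-\phi_{-n}z)|\le e^{-3\epsilon n},\ \ |\pi(G^nx-z)|\le1/n\}.$$
On each affine space parallel to $E^+$, the map $\pi G^n$ is onto $E^+$ and multiplies measure by at most $e^{(Q+C\epsilon)n}$. Fubini's theorem gives the volume bound.

Let $d_k=G^kx-\phi_{k-n}z$. While $d_k$ is outside the cone $\{|(1-\pi)v|\le|\pi v|\}$, the norm $|(1-\pi)d_k|$ grows by a factor at most $1+2\epsilon$ per step. During that period $|d_k|\le2e^{-\epsilon n}$. Once $d_k$ is in the cone it stays there and $|\pi d_k|$ increases, so $|d_k|\le2/n$. □

*Proof of Theorem 2.* Take $z=q$ in Lemma 10. For large $n$, on $X_n$ we have $\tau>n$ and $D\phi_n=DG^n$. By (13), applied to $x+E^{\rm top}$, this derivative has norm at least $e^{(\lambda-C\epsilon)n}$. If $p>Q/\lambda$ and $\epsilon$ is small, then $\int_{X_n}\Lambda^p\to\infty$. Hence $T(f)\le T_q$.

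For the lower bound we use Kozlovski's formula [5], which rests on Yomdin's theory [15]. It states that a $C^\infty$ self-map $F$ of a closed Riemannian manifold has topological entropy
$$\lim_{n\to\infty}\frac1n\log\int\|(D_xF^n)^\wedge\|\,dx,$$
where $\wedge$ denotes the induced map on the full exterior algebra.

Extend $u$ smoothly to a flat torus containing $\overline\Omega$, and let $F$ be the time-one map of its gradient flow. We have $u\circ F\ge u$, with equality only at critical points. So every invariant probability measure is carried by fixed points, and the entropy is zero by the variational principle. Thus $\int\|D\phi_n\|\le C_\epsilon e^{\epsilon n}$ for every $\epsilon>0$. For $p<1$ and small $\epsilon$, Hölder's inequality and (2) give
$$\int_\Omega\Lambda^p\le C\sum_{n\ge0}\int_{\{\tau\ge n\}}\|D\phi_n\|^p\le C\sum_{n\ge0}e^{\epsilon pn}e^{-\kappa(1-p)n}<\infty.\qquad\square$$

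*Proof of Corollary 3.* Approximate $u$ in $C^2$ by Morse functions that agree with it near $\partial\Omega$. By Morse theory, each has a critical point with $k$ negative eigenvalues. A limit of these points is a critical point $q$ of $u$ with at most $d-k$ positive eigenvalues, so $T_q\le d-k$. If the boundary is disconnected, then $H_{d-1}(\Omega;\mathbb Z)\neq0$. □

# Part II. Morse–Smale references: the nonlinear exponent

On a fixed ball the pilot has only finite smoothness, so Lemma 7 and the entropy formula are not available. Transversality replaces them. It gives an explicit value of $T$, with bounds that are stable under $C^2$ perturbations of the potential.

## 6 Setting and results

A conductivity with $u_f\in C^3(\overline\Omega)$ is *Morse–Smale* if its critical points are nondegenerate and all unstable manifolds $W^u(q)$ and stable manifolds $W^s(q')$ of $\nabla u_f$ meet transversally. A critical point $q$ is *upstream* of a compact set $S$ if there are critical points $q=q_0,\dots,q_k$, $k\ge0$, with
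$$W^u(q_{i-1})\cap W^s(q_i)\ne\emptyset\quad(1\le i\le k),\qquad W^u(q_k)\cap S\ne\emptyset.$$
Every point lies on some unstable manifold, so we may define
$$T_\psi=\min\{T_q:\ q\text{ is a critical point of }u_0\text{ upstream of }\operatorname{supp}\psi\}.$$

**Theorem 11.** *For fixed $\Omega$ and $g$, the Morse–Smale conductivities are open and dense among the positive functions in $C^\infty(\overline\Omega)$. At each of them $T(f)=\min_qT_q$.*

**Theorem 12.** *Let $f_0$ be smooth and Morse–Smale, let $s\ge d+4$, and let $\psi\in C_c^\infty(\Omega)$ be nonzero.*

*(a) One has $\lim_{\eta\downarrow0}e(\mathcal F_\eta)=e_s(T_\psi)$. If $T_\psi>4$, the risk on every sufficiently small fixed ball is of order $N^{-1/2}$.*

*(b) If $\psi$ vanishes at no critical point of $u_0$, then for every sufficiently small $\eta>0$,*
$$e(\mathcal F_\eta)=e_s(T_-(\eta)),\qquad T_-(\eta)=\inf_{f\in\mathcal F_\eta}\ \min_{\nabla u_f(q)=0}T_q .$$

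We use the following classical facts [9, 10]. The boundary does not affect them, because the flow leaves it transversally and never returns.

- **(M1)** The Morse–Smale property is open in the $C^2$ topology of potentials, and critical points and their connections persist. Compact parts of the invariant manifolds depend smoothly on the parameters of a smooth family.
- **(M2)** If $z\in W^s(q)$ and $E$ is complementary to $T_zW^s(q)$, then $D\phi_t(z)E\to E_q^+$ as $t\to\infty$.
- **(M3)** If $W^u(q)$ meets $W^s(q')$ transversally, then $W^u(q')\subset\overline{W^u(q)}$.

## 7 A uniform moment bound

Let $u_*$ be a Morse–Smale potential with flow $\phi^*$, and let $S\subset\overline\Omega$ be compact and nonempty. For a nearby potential $u$ with flow $\phi$, let $\sigma(x)$ be the supremum of the times $t\in[0,\tau(x)]$ with $\phi_tx\in S$, and zero if there are none. With $\lambda_+=\max(\lambda_{\max},0)$, put
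$$\mathcal E(x)=\exp\int_0^{\sigma(x)}\lambda_+\big(D^2u(\phi_tx)\big)\,dt .$$
For finite $t\le\tau(x)$,
$$\mathcal E(x)\le\mathcal E(\phi_tx)\exp\int_0^t\lambda_+\big(D^2u(\phi_{t'}x)\big)\,dt'.\tag{14}$$

**Proposition 13.** *Suppose that $0<p<T_q$ for every critical point $q$ of $u_*$ upstream of $S$. Then $\int_\Omega\mathcal E^p\le C$ for all potentials $u$ in a $C^2$ neighborhood of $u_*$.*

*Proof.* Critical points and invariant manifolds refer to $u_*$. Call a pair $(z,E)$, consisting of a point and a nonzero subspace, *good* if there are $\delta>0$ and $C$ such that
$$\int_D\mathcal E^p\,d\mathcal H^{\dim E}\le C$$
for every $(E,\delta)$-flat Borel set $D\subset B(z,\delta)\cap\overline\Omega$ and every $u$ with $\|u-u_*\|_{C^2}\le\delta$. On flat sets, Hausdorff measure is comparable to Lebesgue measure of the projection. Call $z$ *quiet* if, for all $u$ near $u_*$, all forward orbits starting near $z$ avoid $S$. By compactness, it suffices to show that every $(z,\mathbb R^d)$ is good.

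*Four rules.*

1. Goodness is an open property of $(z,E)$. This is immediate from the definition.
2. If $z$ is quiet or its orbit exits, then every $(z,E)$ is good, since $\mathcal E$ is uniformly bounded near $z$.
3. If $(\phi_t^*z,D\phi_t^*(z)E)$ is good for some $t\ge0$, then so is $(z,E)$. Indeed, near $z$ the map $\phi_t$ is $C^1$ close to a fixed invertible affine map, and (14) applies.
4. If $E'\subset E$ and $(z,E')$ is good, then so is $(z,E)$. Indeed, fixing the projection on $E\ominus E'$ cuts an $(E,\delta)$-flat set into $(E',\delta)$-flat slices, and Fubini's theorem applies.

Rules 1, 3 and 4 and (M2) give the implication
$$(q,E_q^+)\text{ good},\quad z\in W^s(q),\quad E+T_zW^s(q)=\mathbb R^d\quad\Longrightarrow\quad(z,E)\text{ good}.\tag{15}$$
Every orbit exits or converges to a critical point. So it remains to prove that each $(q,E_q^+)$ is good.

*Leaving a small ball.* Fix $q$ and a small $\epsilon$. Choose an open ball $U$ about $q$ whose closure contains no other critical point. Take it so small that, for $u$ near $u_*$ and $x\in\overline U$, the map $G=\phi_1$ satisfies
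$$\|DG(x)-e^H\|\le\epsilon,\qquad\int_0^1\lambda_+\big(D^2u(\phi_tx)\big)\,dt\le\lambda_q+\epsilon .$$
The set $\Sigma=\{z\notin U:\ \phi_{-k}^*z\in\overline U\text{ for all integers }k\ge1\}$ is a compact subset of $W^u(q)\setminus\{q\}$. For an $(E_q^+,1)$-flat set $D\subset U$, let $D_n$ consist of the points whose $G$-orbit first leaves $U$ at step $n$.

Consider sequences $u_j\to u_*$ and $n_j\to\infty$, and points $z_j$ in corresponding sets $G^{n_j}D_{n_j}$. Every limit point $z$ of $z_j$ lies in $\Sigma$. Suppose also that $z_j'\ne z_j$ lie in the same sets and that both sequences tend to $z$. Let $v$ be a limit of $(z_j-z_j')/|z_j-z_j'|$. Flatness is preserved inside $U$, so all the vectors $D\phi_{-k}^*(z)v$ lie in the closed cone about $E_q^+$. Vectors in this cone are uniformly expanded in projection. Hence $D\phi_{-k}^*(z)v\to0$, which means that $v\in T_zW^u(q)$.

Orbits starting near $q$ take a long time to leave $U$ when $u$ is near $u_*$. The last paragraph and the compactness of $\Sigma$ therefore give the following statement.

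> **(X)** Given numbers $\delta_z>0$ for $z\in\Sigma$, there are $\delta>0$ and finitely many balls $B(z,r_z)$, with $z\in\Sigma$ and $r_z\le\delta_z$, that have this property. If $\|u-u_*\|_{C^2}\le\delta$ and $D\subset B(q,\delta)$ is $(E_q^+,1)$-flat, then the balls cover every $G^nD_n$, and each $G^nD_n\cap B(z,r_z)$ is $(T_zW^u(q),\delta_z)$-flat.

*Induction.* We show by downward induction on $u_*(q)$ that $(q,E_q^+)$ is good, and that $q$ is quiet if it is not upstream of $S$. The orbit of each $z\in\Sigma$ exits or converges to a higher critical point.

Suppose first that $q$ is not upstream. The orbit of $z\in\Sigma$ then avoids $S$, and its limit, if any, is not upstream and so is quiet. Thus $z$ is quiet. Since $q\notin S$, we may assume that orbits from $U$ avoid $S$ for one unit of time. By (X), applied to one-point sets, $q$ is quiet. Rule 2 gives goodness.

Suppose now that $q$ is upstream, so that $p\lambda_q<Q_q$. By transversality, rule 2, (15) and the induction hypothesis, $(z,T_zW^u(q))$ is good for every $z\in\Sigma$. Then (X) gives $\int_{G^nD_n}\mathcal E^p\le C$, uniformly in $n$, $D$ and $u$. By (13) and (14),
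$$\int_{D_n}\mathcal E^p\le Ce^{p(\lambda_q+\epsilon)n}e^{-(Q_q-C'\epsilon)n}\int_{G^nD_n}\mathcal E^p ,$$
where $C'$ is independent of $\epsilon$. For small $\epsilon$ this is summable in $n$. The points of $D$ that never leave $U$ have measure zero by (13). Hence $(q,E_q^+)$ is good. □

**Corollary 14.** *Let $s\ge d+4$, let $\eta$ be small, and let $f_*\in\mathcal F_\eta$ be Morse–Smale. Let $0<\alpha\le2$ satisfy $2\alpha<T_q$ at every critical point of $u_{f_*}$ upstream of $\operatorname{supp}\psi$. Then $\|w_{f,\psi}\|_{H^\alpha}\le C$ for all $f\in\mathcal F_\eta$ with $u_f$ in a $C^2$ neighborhood of $u_{f_*}$.*

*Proof.* Take $S=\operatorname{supp}\psi$, and write $w=-\int_0^\infty\psi_t\,dt$ with $\psi_t=1_{\{\tau>t\}}\psi\circ\phi_t\in C_c^2(\Omega)$. On the support of $\psi_t$ we have $\sigma\ge t$. The Hessian is symmetric, so the linearized flow over any time interval has norm at most the exponential of the integral of $\lambda_+$ over that interval. The first two variational equations give
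$$|\nabla\psi_t|\le C\mathcal E\,1_{\{\tau>t\}},\qquad|D^2\psi_t|\le C(1+t)\mathcal E^2\,1_{\{\tau>t\}} .$$

Suppose $\alpha\ge1/2$. Put $j=1$ if $\alpha\le1$ and $j=2$ otherwise, so that $m=2\alpha/j\in[1,2]$. Since $\psi_t$ is uniformly bounded,
$$\|\Delta_y^2\psi_t\|_2^2\le C\|\Delta_y^2\psi_t\|_m^m\le C|y|^{2\alpha}\|D^j\psi_t\|_m^m\le C|y|^{2\alpha}(1+t)^2\int_{\{\tau>t\}}\mathcal E^{2\alpha}.$$
Proposition 13 with some $p>2\alpha$, Hölder's inequality and (2) bound this by $C|y|^{2\alpha}e^{-ct}$.

Suppose $\alpha<1/2$. Every $T_q$ is at least one, so Proposition 13 applies with any $p<1$. With a uniform Lipschitz bound $L$ for $b$, we have $|\nabla\psi_t|\le Ce^{Lt}$, and hence $\|\nabla\psi_t\|_1\le Ce^{(1-p)Lt}$. For $p$ close to one,
$$\|\Delta_y^2\psi_t\|_2^2\le C\min\{|y|e^{(1-p)Lt},e^{-\kappa t}\}\le C|y|^{2\alpha}e^{-ct}.$$

In both cases, integration in $t$ gives $\|\Delta_y^2w\|_2\le C|y|^\alpha$. Conclude as in Proposition 9(a). □

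## 8 Perturbations of the conductivity

We need to move invariant manifolds while keeping the source fixed. The following lemma adapts the Kupka–Smale argument [13, 10] to this constraint.

**Lemma 15.** *Let $f$ be smooth and positive, and let $\mathcal N$ be a small $C^\infty$ neighborhood of $f$.*

*(a) The set $\mathcal N$ contains a Morse–Smale conductivity.*

*(b) Let $q$ be a nondegenerate critical point and $z\in W^u(q)\cap\Omega$. As the conductivity ranges over $\mathcal N$, the unstable manifolds of the continuation of $q$ cover a neighborhood of $z$.*

*Proof.* Let $V\in C_c^\infty(\Omega)$. Approximate $L_fV$ in $L^{2d}$ by smooth functions $F_n$ compactly supported in the open full-measure set $\Omega\cap\{\tau<\infty\}$. Then $h_n=-\mathcal SF_n$ is smooth on $\overline\Omega$. Moreover $A_fh_n=L_f^{-1}F_n\to V$ in $W^{2,2d}$, and hence in $C^1$. So for any finite vector measure $\nu$ in $\Omega$,
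$$\operatorname{div}\nu\ne0\quad\Longrightarrow\quad\int\nabla A_fh\cdot d\nu\ne0\ \text{ for some }h\in C^\infty(\overline\Omega).\tag{16}$$

We use finite families $f_a=f+\sum a_ih_i$. Their potentials depend smoothly on $a$, with derivatives $A_fh_i$ at $a=0$. Taking point masses in (16) shows that the vectors $\nabla A_fh(x)$ span $\mathbb R^d$ at each $x\in\Omega$. This proves (b) for $z=q$, since the derivative of the critical point is $-H^{-1}\nabla A_fh(q)$. By compactness of the critical set, it also gives a family for which $(a,x)\mapsto\nabla u_{f_a}(x)$ is transverse to zero for small $a$. By Sard's theorem, we may assume in (a) that all critical points are nondegenerate.

Now let $z\in W^u(q)\setminus\{q\}$ and $\gamma(t)=\phi_tz$. Let $\omega_0\ne0$ be normal to $W^u(q)$ at $z$, and solve $\dot\omega=-D^2u(\gamma)\omega$ with $\omega(0)=\omega_0$. Then $\omega$ is orthogonal to $\dot\gamma$ and decays exponentially as $t\to-\infty$. The variation $\zeta$ in direction $h$ of an orbit on the unstable manifold is bounded for $t\le0$ and solves $\dot\zeta=D^2u\,\zeta+\nabla A_fh$. Hence the normal displacement is the Melnikov integral
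$$\omega_0\cdot\zeta(0)=\int_{-\infty}^0\omega(t)\cdot\nabla A_fh(\gamma(t))\,dt .$$
The measure $\nu=\int\omega(t)\delta_{\gamma(t)}dt$ is finite and has nonzero divergence. To see the latter, test with a function that vanishes on $\gamma$ and whose gradient on $\gamma$ is a bump function times $\omega$. By (16), the displacements span the normal space at $z$. The submersion theorem gives (b).

If also $z\in W^s(q')$ and $\omega_0$ is normal to both manifolds, their relative displacement is the same integral over $\mathbb R$. Again it is nonzero for some $h$. Given compact parts of $W^u(q)$ and $W^s(q')$, finitely many $h_i$ therefore make the parametrized manifolds transverse near their intersection. By Sard's theorem, these parts are transverse for arbitrarily small $a$. Their transversality is thus an open and dense condition near $f$. Countably many such parts exhaust the manifolds, and Baire's theorem gives (a). □

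The next two statements show that a weight cannot remain exceptional under all small changes of the conductivity. In both, $f$ is smooth, $q$ is a nondegenerate critical point, $\gamma$ is an orbit from $q$ to $\partial\Omega$, and $T_q<2\alpha<4$.

**Lemma 16.** *Every point of $\gamma\cap\Omega$ is the center of a ball $B$ with the following property. If $\psi'\in C_c^\infty(B)$ and $\int_\gamma\psi'\,dt\ne0$, then $w_{f,\psi'}\notin H^\alpha$.*

*Proof.* Put $q=0$ and use the notation of Section 5. Let $e\in E^{\rm top}$ be a unit vector, and let $O_\pm=\overline B(\pm\rho e,4\theta\rho)$. For small $\rho$ we have $u=u(0)+\lambda\rho^2/2+O(\theta\rho^2)$ on both balls. Also $|\nabla u|\ge\lambda\rho/2$ on $B(\pm\rho e,c\rho)$, where $c$ depends only on $H$. An orbit passing from one ball to the other would change $u$ by at least $(c-4\theta)\lambda\rho^2/2$. So we can fix $\theta$ such that, for all small $\rho$, no orbit meets both balls and $u>u(0)$ on them.

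Fix $p\in(T_q,2\alpha)$, and then a small $\epsilon$ with its map $G$ and ball $U$. Choose $\rho$ small with $B(0,10\rho)\subset U$. After changing the sign of $e$ if necessary, $\gamma$ avoids $O=O_+$. Followed backward from the given point, $\gamma$ falls below the level $\min_Ou$ in finite time. Followed forward, it exits. By continuous dependence, all orbits through a small ball $B$ about that point avoid $O$. We also take $\min_{\overline B}u>u(0)$.

Let $w'=w_{f,\psi'}$. Choose $z\in\gamma$ with $u(z)<\min_{\overline B}u$ and with backward orbit in $B(0,\theta\rho)$. Then $w'(z)=-\int_\gamma\psi'\,dt\ne0$, and $w'$ is continuous at $z$. Take the sets $X_n$ of Lemma 10. For large $n$ and $x\in X_n$,
$$|w'(x)|=|w'(\phi_nx)|\ge c>0 .$$

By (13) there is $x'\in x+E^{\rm top}$ with $\pi_{E^{\rm top}}(G^nx'-G^nx)=\rho e$. It satisfies
$$|x'-x|\le e^{-(\lambda-C\epsilon)n},\qquad\max_{k\le n}|G^kx'-G^kx|\le2\rho,\qquad|G^nx'-\rho e|\le3\theta\rho .$$
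The map $G$ is $(e^\lambda+\epsilon)$-Lipschitz. So every $x''$ with $|x''-x'|\le\theta\rho e^{-(\lambda+\epsilon)n}$ stays in $U$ for $n$ steps and has $\phi_nx''\in O$. Its orbit avoids $B$, and $w'(x'')=0$. With $r_n=2e^{-(\lambda-C\epsilon)n}$, we conclude that
$$\int_{|y|\le r_n}\|\Delta_yw'\|_4^4\,dy\ge ce^{-(Q+C\epsilon)n}e^{-d(\lambda+\epsilon)n}.$$
If $w'\in H^\alpha$, Lemma 8 bounds the left side by $Cr_n^{d+p}$. Letting $n\to\infty$ gives $p\lambda\le Q+C\epsilon$. This is false if $\epsilon$ was chosen small enough. □

**Proposition 17.** *If $\psi$ does not vanish identically on $\gamma$, then every $C^\infty$ neighborhood of $f$ contains a conductivity $f'$ with $w_{f',\psi}\notin H^\alpha$.*

*Proof.* Let $w=w_{f,\psi}$, which is smooth near $\gamma$. For $V=\vartheta(u)$ with $\vartheta\in C_c^\infty((u(q),0))$,
$$\int_\gamma\nabla V\cdot\nabla w\,dt=\int_\gamma\vartheta'(u)\,\frac{\psi}{|b|^2}\,du .$$
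If this vanished for every $\vartheta$, then $\psi/|b|^2$ would be constant on $\gamma$. It would then be zero, because $\psi$ vanishes near the boundary. So the integral is nonzero for some $\vartheta$. A partition of unity gives a ball $B$ as in Lemma 16, with $\overline B\subset\Omega\cap\{\tau<\infty\}$, and a function $V\in C_c^\infty(B)$ with
$$\int_\gamma\nabla V\cdot\nabla w\,dt\ne0.\tag{17}$$

For small $a$ put $u_a=u+aV$, and let $\mathcal S_a$ be the operator $\mathcal S$ for the field $\nabla u_a$. Exit times from $\overline B$ are uniformly bounded. So $f_a=f-a\,\mathcal S_a(L_fV)$ is smooth and tends to $f$ in $C^\infty$. It satisfies $\operatorname{div}(f_a\nabla u_a)=g$, and therefore $u_{f_a}=u_a$.

An orbit of either field that meets $\operatorname{supp}V$ exits, and all other orbits are common to the two fields. So the set $\{\tau<\infty\}$ does not depend on $a$. On it, $w_a=w_{f_a,\psi}$ satisfies
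$$b\cdot\nabla(w_a-w)=a\psi_a',\qquad\psi_a'=-\nabla V\cdot\nabla w_a\in C_c^\infty(B).$$
Integrating along orbits gives $w_a-w=a\,w_{f,\psi_a'}$ almost everywhere. Since $w_a\to w$ in $C^1(\overline B)$, (17) shows that $\int_\gamma\psi_a'\,dt\ne0$ for small $a$. By Lemma 16, for small $a\ne0$ the functions $w$ and $w_a$ cannot both lie in $H^\alpha$. □

## 9 Proofs of Theorems 11 and 12

*Proof of Theorem 11.* Openness is (M1), and density is Lemma 15(a). With $S=\overline\Omega$ we have $\Lambda\le\mathcal E$, so Proposition 13 gives $T(f)\ge\min_qT_q$. Theorem 2 gives the reverse inequality. □

*Proof of Theorem 12(a).* Let $0<\alpha\le2$ and $2\alpha<T_\psi$. Corollary 14 at $f_0$ and Proposition 5(c) bound the risk by $CN^{-e_s(2\alpha)}$ once $\eta$ is small. Hence $\lim_{\eta\downarrow0}e(\mathcal F_\eta)\ge e_s(T_\psi)$. Together with the parametric lower bound, this settles the case $T_\psi\ge4$. For $T_\psi>4$ we may take $\alpha=2$.

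Now let $T_\psi<2\alpha<4$ and fix a small $\eta$. Choose a chain $q=q_0,\dots,q_k$ with $T_q=T_\psi$ and with $W^u(q_k)$ meeting $\operatorname{supp}\psi$. By Lemma 15(b), there is a smooth $f_1$ arbitrarily near $f_0$ for which the continuation of $W^u(q_k)$ meets the open set $\{\psi\ne0\}$. By (M1), $f_1$ is Morse–Smale, the chain persists, and $T_q<2\alpha$ still holds. By (M3), $W^u(q)$ also meets $\{\psi\ne0\}$.

Each stable manifold has positive codimension, because each Hessian has positive trace. By transversality, the points of $W^u(q)$ that never exit form a null subset of $W^u(q)$. So some orbit from $q$ to $\partial\Omega$ meets $\{\psi\ne0\}$. Proposition 17 gives a smooth $f_2$ with $\|f_2-f_0\|_{H^s}<\eta$ and $w_{f_2,\psi}\notin H^\alpha$. By Proposition 6, $e(\mathcal F_\eta)\le e_s(2\alpha)$. Let $2\alpha\downarrow T_\psi$. □

*Proof of Theorem 12(b).* For small $\eta$, every $f\in\mathcal F_\eta$ is Morse–Smale and $\psi$ is nonzero at its critical points. Let $0<\alpha\le2$ and $2\alpha<T_-(\eta)$. The potentials form a compact subset of $C^2$, so finitely many of the neighborhoods in Corollary 14 cover them. Proposition 5(c) gives $e(\mathcal F_\eta)\ge e_s(2\alpha)$.

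If $T_-(\eta)\ge4$, the parametric lower bound completes the proof. Otherwise let $T_-(\eta)<2\alpha<4$. Smooth interior points are dense in the ball, and the Hessians at the critical points vary continuously. So some smooth interior point has a critical point $q$ with $T_q<2\alpha$. As above, some orbit joins $q$ to the boundary, and $\psi$ is nonzero on it near $q$. Propositions 17 and 6 give $e(\mathcal F_\eta)\le e_s(2\alpha)$. □

## 10 A saddle connection that slows the rate

In the plane, $T=\min_qT_q$ for every smooth reference. Indeed, either some critical point has $T_q=1$ and Theorem 2 applies, or all critical points are nondegenerate minima and Theorem 11 applies. In dimension three the formula can fail.

**Proposition 18.** *There are a domain $\Omega\subset\mathbb R^3$ and a positive polynomial source such that, for $f_0=1$, all critical points are nondegenerate and*
$$T(f_0)\le\tfrac54<\tfrac32=\min_qT_q .$$

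*Proof.* Let
$$P=\tfrac14x_1^4-\tfrac23x_1^3-\tfrac12x_1^2+2x_1+3x_1x_2^2+\tfrac34x_2^4+6x_3^2 .$$
For large $c$, the set $\Omega=\{P<c\}$ is smooth, bounded and connected, and it contains $[-3,3]^3$. Put $u_0=P-c$. Then
$$b=\big((x_1^2-1)(x_1-2)+3x_2^2,\ \ 3x_2(2x_1+x_2^2),\ \ 12x_3\big),$$
$$g=\Delta P=12+(3x_1-1)(x_1+1)+9x_2^2>0 .$$
A critical point with $x_2\ne0$ has $x_2^2=-2x_1$ and $(x_1+2)(x_1^2-4x_1+1)=0$, so $x_1=-2$. The complete list is as follows.

| critical point | Hessian eigenvalues | $T_q$ |
|---|---|---|
| $(-1,0,0)$ | $6,\ -6,\ 12$ | $3/2$ |
| $(1,0,0)$ | $-2,\ 6,\ 12$ | $3/2$ |
| $(2,0,0)$ | $3,\ 12,\ 12$ | $9/4$ |
| $(-2,\pm2,0)$ | $(43\pm\sqrt{601})/2,\ 12$ | $110/(43+\sqrt{601})>3/2$ |

The $x_1$ axis joins the two saddles. Fix a small $\epsilon>0$, and for large $t$ let
$$M_t=\{-\tfrac12\le x_1\le0,\ \ |x_2|\le e^{-(6+12\epsilon)t},\ \ |x_3|\le e^{-12t}\}.$$
Follow an orbit from $M_t$ over the time interval $[-t,t]$, during which $|x_3|\le1$. As long as $|x_1|\le1+\epsilon$ and $x_2^2\le\epsilon/2$, the logarithmic derivative of $|x_2|$ is at most $6+8\epsilon$ in absolute value. This gives $|x_2|\le e^{-4\epsilon t}$. The sign of $b_1$ then keeps $x_1$ in $[-\frac12,1+\epsilon)$ in forward time and in $(-1-\epsilon,0]$ in backward time. By continuity these bounds hold on the whole interval.

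On the backward half, $\operatorname{div}b\le12+C\epsilon$. Hence $|\phi_{-t}M_t|\ge e^{-(30+C\epsilon)t}$. On $\phi_{-t}M_t$ we have $\tau>2t$, and the third coordinate gives $\Lambda\ge e^{24t}$. Letting $t\to\infty$ and then $\epsilon\downarrow0$ shows that $\Lambda\notin L^p$ for $p>30/24$. □

The first saddle contracts the direction that the second expands, so the $x_2$ direction costs no volume over the two visits. Meanwhile the stretching in $x_3$ accumulates during both. By Theorem 1, a generic weight at this reference has linearized exponent at most $e_s(5/4)$. By Theorem 11, there are arbitrarily close smooth references at which its generic value is as near to $e_s(3/2)$ as we wish.
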